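# Who Should Transmit First? The Optimal Upload Cost of Ordered Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the ordered gradient (OG) method, the workers whose gradients have changed most transmit first. We ask whether this is the right order, and how much the best order can save. Let each of $M$ local losses have curvature between $-\rho/M$ and $L/M$, where $L/M\le\rho\le L$, and let $\Delta$ bound the initial optimality gap. We give a different order under which $\lceil M\rho/L\rceil$ uploads per iteration preserve the worst-case convergence order of gradient descent. For small $\epsilon$, an $\epsilon$-stationary point then costs $O(M\rho\Delta/\epsilon^2)$ uploads. In high dimension no deterministic protocol does better, even with arbitrary timers, unlimited messages and local steps. In comparison, we prove that OG can need $\Omega(ML\Delta/\epsilon^2)$ uploads, and that every deterministic method in which the server selects the gradients needs $\Omega(M\sqrt{\rho L}\,\Delta/\epsilon^2)$.**

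***Index Terms*—communication complexity, distributed learning, ordered transmissions, weak convexity.**

## I. Introduction

We study how many worker-to-server transmissions, or uploads, are needed to solve

$$\min_{\theta\in\mathbb R^d}\mathcal L(\theta)\quad\text{with}\quad \mathcal L(\theta)\triangleq\sum_{m=1}^M\mathcal L_m(\theta), \tag{1}$$

where worker $m$ holds the loss $\mathcal L_m$. The goal is an $\epsilon$-stationary point, meaning $\|\nabla\mathcal L(\theta)\|\le\epsilon$. Each local loss has curvature in $[-\rho/M,L/M]$, and the initial optimality gap is at most $\Delta$.

Gradient descent (GD) uses $M$ uploads per iteration. Lazy aggregation [1], [2] skips some of them by reusing old gradients. Chen, Sadler and Blum [3] combined this idea with ordered transmissions [4]. In their OG method, local timers make the workers speak in decreasing order of the change in their gradients, until the server can certify descent. They proved that OG keeps the convergence order of GD on nonconvex losses, and they observed savings in experiments.

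A timer can encode any quantity that a worker can compute. This raises a question that, to our knowledge, has not been studied: *which order is best, and how much does it save?* For $L/M\le\rho\le L$ and small $\epsilon$, our answer is as follows. Polling means that the server chooses a worker and a point and receives the value and gradient there.

| Deterministic method | Worst-case uploads, in units of $\Delta/\epsilon^2$ |
|---|---|
| OG | $\Omega(ML)$ (Proposition 1) |
| Any polling method | $\Omega(M\sqrt{\rho L})$ (Theorem 4) |
| Best ordered protocol | $\Theta(M\rho)$ (Theorems 2 and 3) |

The best order therefore pays only for negative curvature. It saves a factor of order $L/\rho$ over GD and OG, which can be as large as $M$. When $\rho=L$, no deterministic order saves more than a constant factor.

The best earlier deterministic guarantee that we know is $\tilde O(M\sqrt{\rho L}\,\Delta/\epsilon^2)$, obtained by running [5] with full gradients. The closest lower bounds concern polling. They are due to Woodworth and Srebro [6] for convex losses and to Emmenegger, Kyng and Zehmakan [7] for $\rho=L$. Both hide the next useful direction at workers that were not polled. This fails under ordering, because such a worker can volunteer.

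Randomized methods are outside our lower bounds. SAG [8] uses the server update of OG with a random order, and [9] reports that none of the nonrandom orders its authors tried worked in its place. Our upper bound attains the rate of the randomized method in [10] deterministically, with no logarithm in the leading term. PAGE uses $O(M+\sqrt M L\Delta/\epsilon^2)$ gradients in expectation [11], [12]. Our lower bound thus shows that ordering cannot replace randomization when $\rho\gg L/\sqrt M$.

Section II derives the new order and Section III bounds its cost. Section IV proves the lower bounds, Section V examines the original order, and Section VI concludes. Norms are Euclidean for vectors and spectral for matrices. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. All constants hidden by $O$ and $\Omega$ are absolute.

## II. Score-Ordered Gradient Approach

Let $\hat\theta_m^k$ be the point at which worker $m$ last uploaded, as of the end of iteration $k$. The server holds $\nabla^k=\sum_m\nabla\mathcal L_m(\hat\theta_m^k)$. We keep the messages and the update of OG:

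$$\delta_m^k=\nabla\mathcal L_m(\theta^k)-\nabla\mathcal L_m(\hat\theta_m^{k-1}),$$

$$\theta^k=\theta^{k-1}-\alpha\nabla^{k-1},\qquad \nabla^k=\nabla^{k-1}+\sum_{m\in\mathcal M^k}\delta_m^k. \tag{2}$$

Here $\mathcal M^k$ consists of the first $p$ workers whose timers expire. Put $q=p/M$ and $T=\alpha/q$, and define

$$D_m(x,y)=\mathcal L_m(x)-\mathcal L_m(y)-\langle\nabla\mathcal L_m(y),x-y\rangle,$$

$$W^k=\sum_mD_m(\theta^k,\hat\theta_m^k)+T\|\nabla^k\|^2. \tag{3}$$

We rank the workers by how much their uploads would reduce $W^k$. With $e_m^k=D_m(\theta^k,\hat\theta_m^{k-1})$, the score of worker $m$ is

$$s_m^k=e_m^k-2T\langle\nabla^{k-1},\delta_m^k\rangle-pT\|\delta_m^k\|^2. \tag{4}$$

The score can be computed locally, since $\nabla^{k-1}=(\theta^{k-1}-\theta^k)/\alpha$. Its middle term favors uploads that shorten the aggregate. OG ranks by $\|\delta_m^k\|$ and ignores this direction. We call the resulting method score-ordered gradient (SOG).

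**Algorithm 1** SOG.

**Input:** $\alpha$, $p$, a time unit $\tau>0$, and a state $\theta^0,\{\hat\theta_m^0\}$ with its aggregate $\nabla^0$.

For $k=1,2,\dots$:

1. The server broadcasts $\theta^k=\theta^{k-1}-\alpha\nabla^{k-1}$.
2. Worker $m$ sets its timer to $\tau\exp(-s_m^k)$. Ties are broken by index.
3. The first $p$ workers upload $\delta_m^k$ and set $\hat\theta_m^k=\theta^k$. The others keep their stored points.
4. The server forms $\nabla^k$ by (2).

A quantity of the form (3) is the usual optimality measure in bundle methods [13]. Scheduling by a Lyapunov function appears in linear networked control [14]. Comparing a greedy choice with the average choice, as we do next, is standard for the Gauss–Southwell rule [15].

*Lemma 1:* Suppose that each $\mathcal L_m$ is convex and $(\beta/M)$-smooth, and let $\alpha=1/(8\beta)$. For any $u\in\mathbb R^d$, put

$$V^k=\mathcal L(\theta^k)-\mathcal L(u)+W^k+\frac{\|\theta^k-u\|^2}{4T}.$$

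Then, from any initial state,

$$V^k\le V^{k-1}-\frac q2\big(\mathcal L(\theta^k)-\mathcal L(u)\big)-\frac q4W^k. \tag{5}$$

*Proof:* Drop the index $k$ from $\delta_m,e_m,s_m$. Write $v=\nabla^{k-1}$, $g=\nabla\mathcal L(\theta^k)$, $S=\mathcal M^k$ and $E=\sum_me_m$. Then $\sum_m\delta_m=g-v$. Convexity and smoothness give $\|\delta_m\|^2\le2\beta e_m/M$ [16, Theorem 2.1.5]. Since $pT=\alpha M$,

$$pT\|\delta_m\|^2\le e_m/4. \tag{6}$$

By definition,

$$W^k=E-\sum_{m\in S}e_m+T\Big\|v+\sum_{m\in S}\delta_m\Big\|^2. \tag{7}$$

We have $\|\sum_S\delta_m\|^2\le p\sum_S\|\delta_m\|^2$. Also, the $p$ largest scores sum to at least $q\sum_ms_m$. Hence, using (6),

$$\begin{aligned}W^k&\le E+T\|v\|^2-q\sum_ms_m\\&\le E+T\|v\|^2-\frac{3q}4E+2\alpha\langle v,g-v\rangle.\end{aligned} \tag{8}$$

The function $\theta\mapsto\mathcal L(\theta)+\sum_mD_m(\theta,\hat\theta_m^{k-1})$ is convex and has gradient $2g-v$ at $\theta^k$. Therefore

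$$\mathcal L(\theta^k)+E+T\|v\|^2\le\mathcal L(\theta^{k-1})+W^{k-1}-\alpha\langle v,2g-v\rangle. \tag{9}$$

When (8) and (9) are added, the true gradient cancels:

$$\mathcal L(\theta^k)+W^k\le\mathcal L(\theta^{k-1})+W^{k-1}-\frac{3q}4E-qT\|v\|^2. \tag{10}$$

The sum of the stored tangent planes lies below $\mathcal L$, has slope $v$, and equals $\mathcal L(\theta^k)-E$ at $\theta^k$. It follows that

$$\frac{\|\theta^k-u\|^2-\|\theta^{k-1}-u\|^2}{4T}\le-\frac q2\langle v,\theta^k-u\rangle\le-\frac q2\big(\mathcal L(\theta^k)-\mathcal L(u)-E\big). \tag{11}$$

Finally, (6) and (7) give $W^k\le E+2T\|v\|^2$. Adding (10) and (11) and applying this bound proves (5). ∎

## III. Convergence and Communication Analysis

We begin with convex losses, which will serve as subproblems.

*Theorem 1:* In the setting of Lemma 1, suppose that $\mathcal L$ is $\mu$-strongly convex and $u$ is its minimizer. Then

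$$V^k\le\Big(1+\min\Big\{\frac p{4M},\frac\mu{16\beta}\Big\}\Big)^{-k}V^0. \tag{12}$$

*Proof:* Apply $\mathcal L(\theta^k)-\mathcal L(u)\ge\frac\mu2\|\theta^k-u\|^2$ to half of the loss term in (5). This gives $V^{k-1}-V^k\ge\min\{q/4,\alpha\mu/2\}V^k$. ∎

With $p=1$, SOG reduces $V^k$ by a constant factor in $O(M+\beta/\mu)$ uploads. This is the rate that SAG attains in expectation [8].

*Assumption 1:* Each $\mathcal L_m$ is $(L/M)$-smooth, each $\mathcal L_m+\frac\rho{2M}\|\cdot\|^2$ is convex, and $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$. Here $0<\rho\le L$.

As in [5], [10], we use proximal subproblems. Given an anchor $c$, we run SOG on the losses

$$\mathcal L_m^c(\theta)=\mathcal L_m(\theta)+\frac\rho M\|\theta-c\|^2. \tag{13}$$

They are convex and $(3L/M)$-smooth, and their sum $\mathcal L^c$ is $\rho$-strongly convex.

Moving the anchor from $c$ to $c'$ adds an affine function to each loss. This leaves every $D_m$ and $\delta_m$ unchanged, and the server only adds $2\rho(c-c')$ to its aggregate. The stored points can thus be kept between subproblems, which avoids a logarithmic cost for each one. Set

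$$\alpha=\frac1{24L},\qquad p=\Big\lceil\frac{M\rho}L\Big\rceil,\qquad K(\eta)=\Big\lceil\frac{96L}\rho\ln\frac1\eta\Big\rceil. \tag{14}$$

**Algorithm 2** Anchored SOG.

1. All workers upload their gradients at $\theta^0$.
2. For $j=0,1,\dots$:
   - Make the current iterate the anchor $c_j$, and let $W_j$ be the resulting value of (3).
   - Collect one scalar from each worker to form $P_j=\mathcal L(c_j)+W_j/2$.
   - If $j\ge2$ and $P_{j-1}-P_j\le\epsilon^2/(100\rho)$, set $c=c_{j-1}$ and go to step 3.
   - Run $K(\eta_j)$ iterations of SOG, where $\eta_0=\rho/(50L)$ and $\eta_j=1/50$ for $j\ge1$.
3. Reset the iterate, the anchor and all stored points to $c$, using $M$ uploads. Run $K(\rho^2/(78L^2))$ iterations and return the last iterate.

*Theorem 2:* Let Assumption 1 hold with $\rho\ge L/M$. Algorithm 2 returns an $\epsilon$-stationary point. Counting each scalar as a full upload, it uses

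$$O\Big(\frac{M\rho\Delta}{\epsilon^2}+M\log\frac{2L}\rho\Big)\ \text{uploads and}\ \ O\Big(\frac{L\Delta}{\epsilon^2}+\frac L\rho\log\frac{2L}\rho\Big)\ \text{iterations}. \tag{15}$$

*Proof:* Since $\rho/L\le q\le2\rho/L$, we have $1/(48\rho)\le T\le1/(24\rho)$. Theorem 1 applies with $\beta=3L$ and $\mu=\rho$, so $K(\eta)$ iterations multiply $V$ by at most $\eta$.

Let $\gamma_j=\mathcal L(c_j)-\min\mathcal L^{c_j}$. By strong convexity, the squared distance from $c_j$ to the minimizer of $\mathcal L^{c_j}$ is at most $2\gamma_j/\rho$. Subproblem $j$ therefore starts with $V\le25\gamma_j+W_j$. If $W'$ is the value of (3) at its end, then

$$\mathcal L(c_{j+1})+\rho\|c_{j+1}-c_j\|^2+W'\le\mathcal L(c_j)-\gamma_j+\eta_j(25\gamma_j+W_j).$$

Moving the anchor gives

$$W_{j+1}\le2W'+8T\rho^2\|c_{j+1}-c_j\|^2\le2W'+\frac\rho3\|c_{j+1}-c_j\|^2.$$

Since $\eta_j\le1/50$, these two inequalities imply

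$$P_{j+1}\le\mathcal L(c_j)-\gamma_j/2+\eta_jW_j. \tag{16}$$

In particular, $P_j-P_{j+1}\ge\gamma_j/2$. Moreover $W_0=T\|\nabla\mathcal L(\theta^0)\|^2\le2TL\Delta$, so (16) gives $P_1\le\mathcal L(\theta^0)+\Delta$. Every $P_j$ is at least $\inf\mathcal L$. Step 2 therefore ends with $j\le2+200\rho\Delta/\epsilon^2$, and the selected anchor satisfies

$$\gamma\triangleq\mathcal L(c)-\min\mathcal L^c\le\epsilon^2/(50\rho).$$

Step 3 starts with $W=T\|\nabla\mathcal L^c(c)\|^2\le6TL\gamma$, and hence with $V\le26L\gamma/\rho$. Its output $\theta$ satisfies $\mathcal L^c(\theta)-\min\mathcal L^c\le\rho\gamma/(3L)$. Smoothness gives $\|\nabla\mathcal L^c(\theta)\|\le\sqrt{2\rho\gamma}$. Both $\theta$ and $c$ lie within $\sqrt{2\gamma/\rho}$ of the minimizer of $\mathcal L^c$. Thus

$$\|\nabla\mathcal L(\theta)\|\le\|\nabla\mathcal L^c(\theta)\|+2\rho\|\theta-c\|\le5\sqrt{2\rho\gamma}\le\epsilon.$$

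Each subproblem with $j\ge1$ costs $O(L/\rho)$ iterations and $O(M)$ uploads. Subproblem $0$ and step 3 cost a further factor $O(\log(2L/\rho))$. This proves (15). ∎

## IV. Communication Lower Bounds

A *deterministic ordered protocol* proceeds in rounds and keeps a public record. In each round, every worker adaptively queries the value and gradient of its own loss. It then chooses a timer in $[0,\infty]$ and a message of any size. All its choices are arbitrary functions of its index, the record, and its own past answers.

The smallest finite timer wins, with ties broken by index. The winner's index, exact timer and message enter the record, at the cost of one upload. A round with no finite timer is recorded as silent and is free. The decision to halt and the output are functions of the record. The protocol has *budget* $N$ if, whatever the answers, it uses at most $N$ rounds and $N$ queries per worker.

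Broadcasts are functions of the record, so they are free. An iteration with several uploads corresponds to several rounds. The model includes OG, SOG, censoring and polling, together with their variants that use momentum or local steps.

*Theorem 3:* Let $M\ge4$ and let $\rho\Delta/\epsilon^2$ exceed an absolute constant. Fix any budget $N$ and let $d$ be sufficiently large. Every deterministic ordered protocol with budget $N$ that always returns an $\epsilon$-stationary point under Assumption 1 uses $\Omega(M\rho\Delta/\epsilon^2)$ uploads on some instance.

We use a chain of the type in [17], with alternate links held by different teams as in [18]. The new ingredient is a set of decoys. Every member of a team sees a promising direction, and those who volunteer first hold dead ends.

*Proof:* We first fix a normalization. Let $\lambda=1/200$. Choose smooth nondecreasing functions $\psi,\phi:\mathbb R\to[0,1]$ with bounded first and second derivatives. Require $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $\phi'\ge1/8$ on $[-1,2]$. Considering $t<-1$ and $t\in[-1,2]$ separately gives

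$$\phi'(t)/7-\lambda t>\lambda\qquad\text{for all }t\le2. \tag{17}$$

We will construct functions $F_m$ with Hessian eigenvalues in $[-C,CL/\rho]$, where $C$ is absolute. Their average $F$ will satisfy $F(0)-\inf F\le J$. Take $\theta^0=0$ and

$$\mathcal L_m(\theta)=\frac{\rho\sigma^2}{CM}F_m\Big(\frac\theta\sigma\Big),\qquad\sigma=\frac{2C\epsilon}{\lambda\rho},\qquad J=\Big\lfloor\frac{\lambda^2\rho\Delta}{4C\epsilon^2}\Big\rfloor. \tag{18}$$

Then Assumption 1 holds, and $\theta=\sigma x$ is $\epsilon$-stationary exactly when $\|\nabla F(x)\|\le\lambda/2$.

*The instance.* Let $r=\lfloor M/4\rfloor\ge M/7$. Choose two disjoint teams of $2r$ workers. Let $\mathcal T_j$ be the first team for odd $j$ and the second for even $j$. Divide the coordinates into $J$ large blocks.

In block $j$ we will choose a coordinate $u_j$, and a coordinate $w_{m,j}$ for each $m\in\mathcal T_j$. At least $r$ of these workers will have $w_{m,j}=u_j$. With the convention $x_{u_0}=1$, put

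$$H_m(x)=\sum_{j:\,m\in\mathcal T_j}\psi(x_{u_{j-1}})\phi(x_{w_{m,j}}),\qquad F_m(x)=\frac\lambda2\|x\|^2-\chi(x)H_m(x), \tag{19}$$

where $\chi(x)=1-\psi(\|x\|/R)$. We call the summand with index $j$ *link* $j$.

The links of one worker use disjoint coordinates. Hence $0\le H_m\le J$, $\|\nabla H_m\|=O(\sqrt J)$ and $\|\nabla^2H_m\|=O(1)$. Also $\|\nabla\chi\|=O(1/R)$ and $\|\nabla^2\chi\|=O(1/R^2)$. Thus there is an absolute $C_1$ such that, for all $R\ge\sqrt J$,

$$\|\nabla(\chi H_m)\|\le C_1\sqrt J,\qquad\|\nabla^2(\chi H_m)\|\le C_1.$$

Take $R=2(C_1+1)\sqrt J/\lambda$. The requirements for (18) hold with $C=C_1+1$.

If $\|x\|\ge R/2$, then $\|\nabla F(x)\|\ge1$. Suppose instead that $\|x\|<R/2$ and $x_{u_J}<1$. Let $j$ be the first index with $t=x_{u_j}<1$. Since $\psi$ and $\phi$ are nonnegative and nondecreasing, (17) gives

$$\partial F/\partial x_{u_j}\le\lambda t-(r/M)\phi'(t)<-\lambda.$$

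Say that $x$ *touches* coordinate $i$ if $\|x\|<R$ and $x_i>1/2$. We have shown that a correct output must touch $u_J$. A point touches at most $4R^2$ coordinates. For $j\ge2$, link $j$ affects neither value nor gradient at a point that does not touch $u_{j-1}$. Give each block more than $r+4R^2(MN+1)$ coordinates.

*The adversary.* We simulate the protocol in stages $j=1,\dots,J$. During stage $j$, queries are answered using links $1,\dots,j$ only.

At the start of the stage, each worker has a single history. The *candidates* are the coordinates of block $j$ that no query in these histories has touched. For each $m\in\mathcal T_j$ and each candidate $a$, we continue a separate copy of worker $m$ with $w_{m,j}=a$. These workers are initially *unassigned*. Discarding a candidate deletes the copies of unassigned workers that use it. Each round is processed as follows.

1. All copies make their queries. Discard every candidate touched by a worker outside $\mathcal T_j$.
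2. Determine the winner, if any, among all remaining copies of all workers, and update the record. Ties between copies of the same worker are broken arbitrarily.
3. If the winner is the copy with candidate $a$ of an unassigned worker $m$, assign $w_{m,j}=a$. Delete the other copies of $m$ and discard $a$.

After $r$ assignments, choose a remaining candidate as $u_j$ and assign it to the other $r$ members of $\mathcal T_j$. Keep only the corresponding copies and begin the next stage.

Stop the simulation when the protocol halts or makes $rJ$ uploads. Choose each $u_j$ that is still unfixed among the candidates of its block, avoiding coordinates touched by the output. For a block not yet reached, the candidates are the coordinates untouched by the retained histories. Assign $u_j$ to all unassigned members of $\mathcal T_j$. A candidate always exists, because a block loses at most $r$ coordinates to assignments and $4R^2(MN+1)$ to queries and the output.

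*Consistency.* Consider a query made in stage $i$ by the retained copy of worker $m$. Let $j>i$ be a link of this worker that was omitted from the answer. If $j-1>i$, then $u_{j-1}$ was chosen later among untouched coordinates. If $j-1=i$, then $m\notin\mathcal T_i$, so step 1 discarded every candidate that the query touched. In both cases the omitted link has no effect, and the answer is correct for (19).

Every winning copy is retained, and it beat the retained copies of all other workers. In a silent round all retained copies were silent. By induction on the rounds, the simulation is the true run on (19).

Each completed stage takes at least $r$ uploads. If the protocol halted with fewer than $rJ$ uploads, then $u_J$ was still unfixed, so the output does not touch it and is incorrect. Hence at least $rJ=\Omega(M\rho\Delta/\epsilon^2)$ uploads are needed. ∎

Theorems 2 and 3 match whenever $\rho\ge L/M$ and $\rho\Delta/\epsilon^2$ is at least a sufficiently large multiple of $\log(2L/\rho)$. We next show that polling cannot attain this cost. The factor $\sqrt{\rho L}$ is known for a single function [19]. We combine such a slow chain with the adversary of [6].

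*Theorem 4:* Let $M\ge2$, let $\rho\Delta/\epsilon^2$ exceed an absolute constant, and let $d$ be sufficiently large. Every deterministic polling method that always returns an $\epsilon$-stationary point under Assumption 1 uses $\Omega(M\sqrt{\rho L}\,\Delta/\epsilon^2)$ uploads on some instance.

*Proof:* Let $n=\lfloor\sqrt{L/\rho}\rfloor$. We will choose orthonormal vectors $v_{j,i}$ for $1\le j\le J$ and $0\le i\le n$. Put $z_{j,i}=\langle v_{j,i},x\rangle$ for $i\in\{0,n\}$, and $z_{j,i}=\sqrt n\langle v_{j,i},x\rangle$ otherwise. With $z_{0,n}=1$, define

$$F_m=\sum_{j=1}^J\Big[\frac\lambda2z_{j,0}^2-\psi(z_{j-1,n})\phi(z_{j,0})+\frac n2\sum_{i=1}^nb_{m,j,i}(z_{j,i-1}-z_{j,i})^2\Big]. \tag{20}$$

Here $b_{m,j,i}\in\{0,1\}$, and its average $\bar b_{j,i}$ over $m$ will be at least $1/2$. The squared differences form a convex $4n^2$-smooth function, and the other terms form an $O(1)$-smooth function. Also $F(0)-\inf F\le J$. Thus the scaling (18) applies.

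Suppose that $z_{J,n}<1$ and $\|\nabla F\|\le\lambda/2$. Take the first $j$ with $z_{j,n}<1$, and put $\zeta=\phi'(z_{j,0})-\lambda z_{j,0}$. By Cauchy–Schwarz, every partial sum over $i$ of $\partial F/\partial z_{j,i}$ has magnitude at most $\sqrt3\lambda/2<\lambda$.

The full sum is at most $-\zeta$, so $\zeta\le\lambda$. For $1\le i\le n$, the sum over indices $0,\dots,i-1$ equals

$$-\zeta+n\bar b_{j,i}(z_{j,i-1}-z_{j,i}).$$

Hence $z_{j,i-1}-z_{j,i}\le4\lambda/n$, and so $z_{j,0}<2$. Now (17) gives $\zeta>\lambda$, a contradiction. A correct output must therefore have $z_{J,n}\ge1$.

Divide the polls into phases of length $\lfloor M/2\rfloor$, indexed by $(j,i)$ with $1\le i\le n$ in lexicographic order. Set $b_{m,j,i}=0$ exactly when worker $m$ is polled in phase $(j,i)$. Fix $v_{1,0}$ at the start. At the end of phase $(j,i)$, fix $v_{j,i}$, and also $v_{j+1,0}$ if $i=n$ and $j<J$. Choose each new vector orthogonal to all earlier vectors and queries.

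At every poll, the terms involving unfixed vectors either have coefficient zero or have zero value and gradient. The answers are thus determined consistently. If the method halts before all $Jn$ phases end, choose the remaining vectors orthogonal to its output as well. Then $z_{J,n}=0$ and the output is incorrect. Hence $Jn\lfloor M/2\rfloor$ polls are needed. ∎

## V. Linear Regression Examples

Two least-squares examples, which we analyze exactly, show what goes wrong with the original order. OG ranks the workers by $\|\delta_m^k\|$. Let $\delta_{(j)}$ be the $j$-th upload of an iteration and $\nabla$ the aggregate after it. The stopping rule [3, eq. (17)] ends the iteration as soon as

$$B_j\|\delta_{(j)}\|\le\|\nabla\|,\qquad B_j=\sqrt{M(M-j)}+M-j. \tag{21}$$

*Proposition 1:* For all sufficiently large $M$, there are convex quadratic instances in $\mathbb R^3$, with $(L/M)$-smooth local losses and arbitrarily large $L\Delta/\epsilon^2$, on which OG makes $\Omega(ML\Delta/\epsilon^2)$ uploads before reaching an $\epsilon$-stationary point. Here OG starts with all gradients fresh, and its step size is the reciprocal of the exact smoothness constant of $\mathcal L$.

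*Proof:* Let $\mathcal L(\theta)=\frac12\theta^\top\mathrm{diag}(\mu,h,1)\theta$ with $0<\mu<h<1$, so that $\alpha=1$. Put $n=\lfloor M/4\rfloor$, $w=1/(n+9/4)$ and $\omega=9w/4$. One leader holds $\omega\mathcal L$, each of $n$ followers holds $w\mathcal L$, and the other workers hold zero. We may take $L=9$. Write $g^k=\nabla\mathcal L(\theta^k)$, and start with $g^0=(12.5,1,0)$.

Consider the following pattern. Only the leader uploads in iterations 1 and 2. In iteration 3, all followers upload and then the leader does. Over these three iterations, a coordinate with curvature $t$ is multiplied by

$$Q_\omega(t)=1-t\big[1+(1-\omega t)+(1-\omega t)^2\big].$$

Since $Q_0(t)=1-3t$, the implicit function theorem gives, for small $\omega$ and $\mu$, a value $h$ near $2/3$ with $Q_\omega(h)=-Q_\omega(\mu)$.

We check that OG follows the pattern as $M\to\infty$ and $\mu\to0$. For $k\le3$ we have $g^k\to(12.5,\,1-2k/3,\,0)$. For the leader, $M\|\delta_m^k\|\to6$ in each iteration. For a follower, the three limits are $8/3$, $16/3$ and $8$. This gives the stated order.

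In the limit, every running aggregate has norm in $[12.5,12.54]$, and $B_j/M\in[1.61,2]$ for $j\le n+1$. The leader always satisfies (21), since $6\cdot2<12.5$. A follower in iteration 3 never does, since $8\cdot1.61>12.54$. These inequalities are strict, so the pattern holds for all large $M$ and small $\mu$.

After iteration 3, the state is the initial state reflected in the second coordinate and scaled by $Q_\omega(\mu)$. OG commutes with both operations, so the pattern repeats forever. It uses $n+3$ uploads every three iterations.

The first coordinate of $g^k$ is at least $12.5(1-3\mu)^{\lceil k/3\rceil}$. Reaching $\epsilon=6$ therefore takes $\Omega(M/\mu)$ uploads, while $\Delta=\mathcal L(\theta^0)=\Theta(1/\mu)$. ∎

On these instances, Theorem 2 with $\rho=L/M$ gives $O(L\Delta/\epsilon^2+M\log M)$ uploads. The next example shows that imposing a quota on the original order does not suffice, even when all workers hold the same data.

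*Proposition 2:* Let $n=M/p\ge2$ be an integer, and let $\alpha\ge5p/(ML)$. Suppose that (2) is run with the $p$ largest values of $\|\delta_m^k\|$ selected in each iteration. There are identical, strongly convex, $(L/M)$-smooth quadratic losses on $\mathbb R^2$, and an initial state, for which $\|\nabla\mathcal L(\theta^k)\|$ is a positive constant.

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$ and put $z=e^{\mathrm i\pi/n}$. Take

$$\mathcal L_m(\theta)=\frac h{2M}|\theta|^2,\qquad h=\frac{n(1-\cos(\pi/n))}\alpha\le\frac{\pi^2}{2n\alpha}\le L.$$

Suppose that $\theta^{k-1}=z^{k-1}$ and that $n$ groups of $p$ workers store $z^{k-1},\dots,z^{k-n}$. We initialize in this way for $k=1$. Then

$$\alpha\nabla^{k-1}=\frac{2\alpha h\,z^{k-1}}{n(1-z^{-1})}=(1-z)z^{k-1},$$

so $\theta^k=z^k$. The unique farthest stored point is $z^{k-n}=-z^k$. Its group uploads, which restores the hypothesis for $k+1$. Hence $|\theta^k|=1$ for all $k$. ∎

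On this orbit, the largest gradient changes rotate the aggregate without shortening it. The middle term of (4) accounts for this effect.

## VI. Conclusion

For $L/M\le\rho\le L$ and small $\epsilon$, the dimension-free upload complexity of deterministic ordered transmission is $\Theta(M\rho\Delta/\epsilon^2)$. It is attained at the convergence order of GD by ranking workers with the score (4) on proximal subproblems. In the worst case this improves on OG by a factor of order $L/\rho$, and on every deterministic polling method by a factor of order $\sqrt{L/\rho}$. The method requires bounds on $L$ and $\rho$. We have not determined the optimal cost for $\rho<L/M$, or whether the additive logarithm in (15) is necessary.

## References

[1] T. Chen, G. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *NeurIPS*, 2018.

[2] P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov, "3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation," in *ICML*, 2022.

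[3] Y. Chen, B. M. Sadler, and R. S. Blum, "Ordered gradient approach for communication-efficient distributed learning," in *IEEE SPAWC*, 2020.

[4] R. S. Blum and B. M. Sadler, "Energy efficient signal detection in sensor networks using ordered transmissions," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Accelerated methods for nonconvex optimization," *SIAM J. Optim.*, vol. 28, no. 2, 2018.

[6] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[7] N. Emmenegger, R. Kyng, and A. N. Zehmakan, "On the oracle complexity of higher-order smooth non-convex finite-sum optimization," in *AISTATS*, 2022.

[8] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, vol. 162, 2017.

[9] A. Defazio, T. Caetano, and J. Domke, "Finito: A faster, permutable incremental gradient method for big data problems," in *ICML*, 2014.

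[10] G. Lan and Y. Yang, "Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization," *SIAM J. Optim.*, vol. 29, no. 4, 2019.

[11] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *ICML*, 2021.

[12] L. Condat and P. Richtárik, "Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization," arXiv:2509.00737.

[13] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[14] D. B. Dačić and D. Nešić, "Quadratic stabilization of linear networked control systems via simultaneous protocol and controller design," *Automatica*, vol. 43, no. 7, 2007.

[15] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," in *ICML*, 2015.

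[16] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[19] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," in *ICML*, 2019.
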